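# Independent products of lower previsions that commute with mappings, and their central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the rules for combining $n$ coherent lower previsions on finite spaces that commute with single-valued mappings and reduce to stochastic independence for linear previsions. We prove that there is a most conservative such rule. It is obtained by natural extension from the judgement that products of fair gambles are fair in all refinements of the variables. It is also the lower envelope of all ignorable selections, which for $n\geq3$ need not follow any causal order. It follows that, for $n\geq 2$, random set independence gives a valid bound for every rule but agrees with none.

We then establish the central limit theorem for the most conservative rule, for identical marginals and a gamble with precise mean zero and positive lower variance. The limit is the lower envelope of all the laws allowed by a two-parameter Wald identity. When the variance is imprecise, it differs from Peng's $G$-normal law: the unnormalised sum lies in a fixed bounded interval with an upper probability that stays away from zero.

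*Keywords:* Central limit theorem, ignorability, independence, lower prevision, multi-valued mapping, natural extension, random set.

*AMS Classification:* 60A86, 60F05, 68T37.

## 1 Introduction

Stochastic independence has several counterparts in the theory of imprecise probabilities. Among them are strong independence, epistemic irrelevance and independence, and random set independence ([4], [5], [6], [7]). Each builds a joint model from given marginals, and they lead to different inferences.

Marginal models are often induced by mappings. Dempster ([8]) used a multi-valued mapping to turn a probability into a lower probability. Miranda, De Cooman and Couso ([13]) showed that any coherent lower prevision can be transported in this way, and justified the operation by natural extension. They left open how independence should be defined in this setting, and how existing definitions can be interpreted behaviourally.

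Their construction suggests a test for any definition: combining the marginals and then transporting the result should be the same as transporting them first. We ask three questions:

1. What is the least that a subject is committed to by a notion of independence that passes this test?
2. Where does random set independence stand?
3. What remains of the central limit theorem under these minimal commitments?

We answer them on finite spaces. Theorem 5 identifies the most conservative product that commutes with single-valued mappings and extends stochastic independence. Theorem 7 interprets random set independence, and shows that no such product of two or more variables commutes with all multi-valued mappings. Theorem 8 gives the exact central limit, for identical marginals and a gamble with precise mean zero and positive lower variance. Theorem 11 shows that this limit contains laws with atoms whenever the variance is imprecise.

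The closest earlier work on the first question concerns precise probabilities: Bloch and Fritz ([3]) characterise the product measure by its behaviour under mappings. Liell-Cock and Staton ([12]) discuss why the usual composition of sets of probabilities is not commutative.

The selections that appear in our answer are known objects. They are the ignorable assignment mechanisms of Rubin ([17]), and also the logically consistent classical processes of Baumeler and Wolf ([2]). That ignorability does not imply a sequential explanation was observed for missing data by Robins and Gill ([16]), and in physics in [1].

The closest limit theorem is Peng's ([15]), in which the distribution of each variable may depend on the preceding outcomes. As far as we know, neither the characterisation in Theorem 5 nor the limit in Theorem 8 has been obtained before.

Section 2 fixes the notation. Section 3 introduces ignorable selections, and Section 4 shows that they give the most conservative product. Section 5 applies this to random sets, and Section 6 contains the limit theorems.

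## 2 Basic notions

We refer to [19] for the behavioural theory of imprecise probabilities. All the possibility spaces of our variables are finite and non-empty.

### 2.1 Lower previsions and mappings

A *gamble* on $\Omega$ is a real-valued function on $\Omega$. We identify a probability with its mass function and with its expectation operator, or *linear prevision*. A *coherent lower prevision* $\underline P$ is the lower envelope of a unique non-empty closed convex set $\mathscr M(\underline P)$ of probabilities. Its upper prevision is $\overline P(X)=-\underline P(-X)$. A gamble $f$ is *precise* when $\underline P(f)=\overline P(f)$, and *fair* when this common value is zero.

Let $\Gamma$ map the elements of $\Lambda$ to non-empty subsets of $\Omega$. Following [13], a coherent lower prevision $\underline Q$ on $\Lambda$ *induces* the coherent lower prevision

$$(\Gamma\underline Q)(X)=\underline Q(X_\circ),\qquad X_\circ(\lambda)=\min_{\omega\in\Gamma(\lambda)}X(\omega).$$

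For a single-valued mapping $\gamma$ this is $\underline Q(X\circ\gamma)$, and $\mathscr M(\gamma\underline Q)$ is the image of $\mathscr M(\underline Q)$ under $\gamma$. If $\gamma\underline Q=\underline P$, we say that $\underline Q$ *refines* $\underline P$ through $\gamma$.

### 2.2 Products

**Definition 1.** Fix $n\geq1$. A *product* is a rule $\Pi$ that assigns to all coherent lower previsions $\underline P_1,\dots,\underline P_n$, on arbitrary finite spaces $\Omega_1,\dots,\Omega_n$, a coherent lower prevision on $\Omega=\Omega_1\times\dots\times\Omega_n$, in such a way that:

- **P1.** $\Pi(\gamma_1\underline Q_1,\dots,\gamma_n\underline Q_n)=(\gamma_1\times\dots\times\gamma_n)\,\Pi(\underline Q_1,\dots,\underline Q_n)$ for all single-valued mappings $\gamma_i$;
- **P2.** for linear previsions, $\Pi(P_1,\dots,P_n)=P_1\times\dots\times P_n$.

No symmetry, associativity, monotonicity or continuity is assumed.

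One example is the *strong product* $\boxtimes_i\underline P_i$, the lower envelope of all $P_1\times\dots\times P_n$ with $P_i\in\mathscr M(\underline P_i)$. Another is the *forward irrelevant product* $\underline P_1(\underline P_2(\cdots\underline P_n(X)))$ of [6], where $\underline P_i$ acts on the $i$-th argument. The latter is the joint model in Peng's theorem.

## 3 A first step: ignorable selections

A *menu* for the $i$-th variable is a finite non-empty family $p_i(\cdot|\theta_i)$, $\theta_i\in\Theta_i$, of probabilities on $\Omega_i$. It is *admissible* when they all belong to $\mathscr M(\underline P_i)$. Write $\Theta=\Theta_1\times\dots\times\Theta_n$.

A *table* $\tau$ is a list of mappings $\tau_i\colon\Theta_i\to\Omega_i$. It specifies the outcome of each variable under each entry of its menu. We write $\tau(\theta)=(\tau_1(\theta_1),\dots,\tau_n(\theta_n))$.

**Definition 2.** An *ignorable selection* is a function $w(\theta|\omega)\geq0$ on $\Theta\times\Omega$ such that

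$$\sum_{\theta\in\Theta}w(\theta|\tau(\theta))=1\quad\text{for every table }\tau. \tag{1}$$

The corresponding *ignorable joint* is

$$\mu(\theta,\omega)=w(\theta|\omega)\prod_{i=1}^np_i(\omega_i|\theta_i).$$

For a gamble $X$ on $\Omega$, we let $\underline W(X)=\underline W(\underline P_1,\dots,\underline P_n)(X)$ be the infimum of $\mu(X)$ over all ignorable joints with admissible menus.

To see that $\mu$ is a probability, draw all the entries of a table independently from the menus. Then choose $\theta$ with probability $w(\theta|\tau(\theta))$, and report $\omega=\tau(\theta)$. The chance of a selection thus depends only on the outcomes that it reports.

A selection is *sequential* if the variables are visited one at a time, and the next variable and its menu entry are chosen, possibly at random, from the earlier choices and outcomes. Sequential selections are ignorable. The following example, taken from [2], shows that the converse fails.

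*Example 1.* Let $n=3$ and $\omega_i=(x_i,a_i)\in\{0,1\}^2$. Under the menu entry $\theta_i\in\{0,1\}$, let $x_i=\theta_i$ and let $a_i$ be a fair coin. Let $w$ select $\theta_i=(1-a_{i+1})a_{i+2}$, with indices modulo 3.

At most one $\theta_i$ equals 1. Given a table, let $b_i$ be the value it assigns to $a_i$ when $\theta_i=0$. Then $\theta=0$ contributes to Eq. (1) exactly when $b$ is constant. The $i$-th unit vector contributes exactly when $(b_{i+1},b_{i+2})=(0,1)$. Precisely one of these cases occurs, so $w$ is ignorable.

The event that $x_i=(1-a_{i+1})a_{i+2}$ for all $i$ therefore has probability one. Under a sequential selection it has probability at most $3/4$, because the first $x_i$ is fixed before the other two coins are tossed. ♦

Call a gamble $f$ on $\Theta_i\times\Omega_i$ *balanced, with value $c$*, if $\sum_{\omega_i}p_i(\omega_i|\theta_i)f(\theta_i,\omega_i)=c$ for every $\theta_i$.

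**Lemma 1.** *A probability $\mu$ on $\Theta\times\Omega$ is an ignorable joint for given menus if and only if*

$$\mu(f_1\cdots f_n)=c_1\cdots c_n \tag{2}$$

*for all balanced gambles $f_i$ with values $c_i$. If the menus have rational masses, it suffices to check this for rational-valued $f_i$.*

*Proof.* Any real array $h_i(\theta_i,\omega_i)$ whose rows all sum to $c_i$ is a linear combination of the indicators of the graphs of mappings $\Theta_i\to\Omega_i$, with coefficients that sum to $c_i$. Indeed, differences of such indicators span the arrays with zero row sums. By multilinearity, Eq. (1) therefore implies

$$\sum_{\theta,\omega}w(\theta|\omega)\prod_ih_i(\theta_i,\omega_i)=\prod_ic_i. \tag{3}$$

Taking $h_i=p_if_i$ gives Eq. (2).

Conversely, assume Eq. (2). The indicator of $\{p_i(\omega_i|\theta_i)=0\}$ is balanced with value 0, so this event is $\mu$-null. Let $r_i(\theta_i,\omega_i)$ equal $\omega_i$ when $p_i(\omega_i|\theta_i)>0$, and otherwise let it be some point with positive $p_i(\cdot|\theta_i)$-mass. Put

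$$w(\theta|\omega)=\frac{\mu(\theta,r(\theta,\omega))}{\prod_ip_i(r_i(\theta_i,\omega_i)|\theta_i)}.$$

Then $\mu=w\prod_ip_i$. Given a table $\tau$, let $\tau_i'(\theta_i)=r_i(\theta_i,\tau_i(\theta_i))$. Let $f_i$ equal $1/p_i(\omega_i|\theta_i)$ on the graph of $\tau_i'$ and zero elsewhere. These gambles are balanced with value 1, and for them Eq. (2) is Eq. (1). All the gambles used are rational-valued if the menus are rational. □

**Lemma 2.** *Let $\mu$ be an ignorable joint for menus $p_i$. Let $p_i'$ be menus on spaces $\Omega_i'$ with the same index sets, and choose a coupling of each $p_i(\cdot|\theta_i)$ with $p_i'(\cdot|\theta_i)$. Given $(\theta,\omega)$, draw the $\omega_i'$ independently from the conditional distributions of these couplings. Then $(\theta,\omega')$ follows an ignorable joint for the menus $p_i'$. Moreover, given $\theta_i$, the pair $(\omega_i,\omega_i')$ follows the chosen coupling.*

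*Proof.* If $f_i'$ is balanced for $p_i'$, its conditional expectation given $(\theta_i,\omega_i)$ is balanced for $p_i$, with the same value. The first statement thus follows from Lemma 1.

For the second, apply Eq. (2) to the balanced gamble $I_{\{\theta_i\}}[I_{\{\omega_i\}}-p_i(\omega_i|\theta_i)]$, with all other factors equal to 1. This shows that $\omega_i$ has distribution $p_i(\cdot|\theta_i)$ given $\theta_i$. □

**Proposition 3.** *The rule $\underline W$ is a product. Moreover, let $\mu$ be an ignorable joint for menus whose entries lie within total variation distance $\varepsilon$ of the respective sets $\mathscr M(\underline P_i)$. Then*

$$\mu(X)\geq\underline W(X)-n\varepsilon(\max X-\min X). \tag{4}$$

*Proof.* As a lower envelope of probabilities, $\underline W$ is coherent. If the marginals are linear, every gamble on $\Omega_i$ is balanced for any admissible menu. So P2 follows from Eq. (2).

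Let $\underline P_i=\gamma_i\underline Q_i$. The admissible menus for $\underline P_i$ are exactly the images of those for $\underline Q_i$. Couple each entry with its image along the graph of $\gamma_i$. Lemma 2, applied in both directions, gives P1.

Finally, couple each entry of the given menus with an element of $\mathscr M(\underline P_i)$ so that the outcomes differ with probability at most $\varepsilon$. By Lemma 2, we obtain an ignorable joint with admissible menus whose outcome differs from $\omega$ with probability at most $n\varepsilon$. This proves Eq. (4). □

## 4 The most conservative product

### 4.1 A behavioural model for independence

Suppose that a subject describes the $i$-th variable in more detail, by a lower prevision $\underline Q_i$ that refines $\underline P_i$ through $\gamma_i$. A very weak way of expressing independence is the following judgement:

*a product of fair gambles on different variables is fair.*

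It involves no conditioning, and no assumption that precise probabilities underlie the model.

Let $\mathscr F_Q$ be the linear span of the gambles $\prod_{i\in J}f_i$, where $\emptyset\neq J\subseteq\{1,\dots,n\}$ and each $f_i$ is fair for $\underline Q_i$. With $\gamma=\gamma_1\times\dots\times\gamma_n$, the natural extension of this judgement gives a gamble $X$ on $\Omega$ the supremum buying price

$$\underline E_Q(X)=\sup\{\alpha\colon X\circ\gamma-\alpha\geq g\text{ for some }g\in\mathscr F_Q\}.$$

Say that a probability $\mu$ *factorises precise gambles* if $\mu(\prod_if_i)=\prod_i\underline Q_i(f_i)$ whenever each $f_i$ is precise for $\underline Q_i$. This is equivalent to $\mu$ vanishing on $\mathscr F_Q$. By linear programming duality,

$$\underline E_Q(X)=\min\{\mu(X\circ\gamma)\colon\mu\text{ factorises precise gambles}\}. \tag{5}$$

### 4.2 What does every product commit us to?

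**Lemma 4.** *Let $\Pi$ be a product and $\mu\in\mathscr M(\Pi(\underline Q_1,\dots,\underline Q_n))$. If each $f_i$ is rational-valued and precise for $\underline Q_i$, then $\mu(\prod_if_i)=\prod_i\underline Q_i(f_i)$.*

*Proof.* Constants are precise. By multilinearity, we may therefore assume that every $f_i$ takes values in $\{0,1/m,\dots,1\}$ for some $m$.

Let $U$ be the uniform probability on $\mathbb Z_m=\{0,\dots,m-1\}$. Let $\underline Q_i'$ be the lower envelope of the probabilities $Q\times U$ with $Q\in\mathscr M(\underline Q_i)$. By P1, $\mu$ is the marginal of some $\mu'$ in $\mathscr M'=\mathscr M(\Pi(\underline Q_1',\dots,\underline Q_n'))$.

Cyclic shifts of $\mathbb Z_m$ preserve $\underline Q_i'$. By P1 again, $\mathscr M'$ is invariant under separate shifts of the $n$ added coordinates. Averaging $\mu'$ over these shifts shows that $\mu\times U^n\in\mathscr M'$.

Let $b_i(\lambda,z)$ be the indicator of $z<mf_i(\lambda)$. Since $f_i$ is precise, $b_i\underline Q_i'$ is linear and gives mass $\underline Q_i(f_i)$ to the value 1. By P1 and P2, the event that all $b_i$ equal 1 has probability $\prod_i\underline Q_i(f_i)$ under $\mu\times U^n$. This probability is also $\mu(\prod_if_i)$. □

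**Theorem 5.** *Let $\underline P_1,\dots,\underline P_n$ be coherent lower previsions on finite spaces.*

*(i) Every product $\Pi$ satisfies*

$$\underline W(\underline P_1,\dots,\underline P_n)\leq\Pi(\underline P_1,\dots,\underline P_n)\leq\boxtimes_i\underline P_i.$$

*Hence $\underline W$ is the most conservative product, and the strong product is the least conservative.*

*(ii) For every gamble $X$, we have $\underline W(X)=\sup_Q\underline E_Q(X)$, where the supremum is over all finite refinements of the marginals.*

*Proof.* Fix $\varepsilon>0$. For each $i$, choose a rational menu whose convex hull contains $\mathscr M(\underline P_i)$, and whose entries lie within distance $\varepsilon$ of that set. For instance, take a sufficiently fine rational triangulation of the simplex, and use the vertices of the cells that meet $\mathscr M(\underline P_i)$.

Consider the probabilities $a(\theta_i)p_i(\omega_i|\theta_i)$ on $\Theta_i\times\Omega_i$ whose $\Omega_i$-marginal belongs to $\mathscr M(\underline P_i)$. Their lower envelope $\underline Q_i$ refines $\underline P_i$, and every balanced gamble is precise for it.

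By Lemmas 4 and 1, every element of $\mathscr M(\Pi(\underline Q_1,\dots,\underline Q_n))$ is an ignorable joint for these menus. By Lemma 1, so is every $\mu$ in Eq. (5). It follows from P1 and Eq. (4) that both $\Pi(\underline P_1,\dots,\underline P_n)(X)$ and $\underline E_Q(X)$ are at least

$$\underline W(X)-n\varepsilon(\max X-\min X).$$

Letting $\varepsilon\to0$ proves the first inequality in (i), and also $\underline W\leq\sup_Q\underline E_Q$.

Now take arbitrary refinements $\underline Q_i$. Precise gambles are balanced for all admissible menus, so Eqs. (2) and (5) give

$$\underline E_Q(X)\leq\underline W(\underline Q_1,\dots,\underline Q_n)(X\circ\gamma)=\underline W(X).$$

This completes (ii).

For the remaining inequality, fix $P_i\in\mathscr M(\underline P_i)$ and $m\geq2$. Let $\underline R_i$ be the lower envelope of the probabilities $\delta_k\times P\times P_i$ on $\{1,\dots,m\}\times\Omega_i\times\Omega_i$, where $1\leq k\leq m$ and $P\in\mathscr M(\underline P_i)$.

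Take $\mu\in\mathscr M(\Pi(\underline R_1,\dots,\underline R_n))$. By averaging over permutations as in Lemma 4, we may assume that each first coordinate is uniform. By P1 and P2, the third coordinates have joint distribution $P_1\times\dots\times P_n$.

Let $\gamma_i(k,x,y)$ equal $x$ if $k=1$, and $y$ otherwise. Then $\gamma_i\underline R_i=\underline P_i$. So the image of $\mu$ belongs to $\mathscr M(\Pi(\underline P_1,\dots,\underline P_n))$, and it lies within distance $n/m$ of $P_1\times\dots\times P_n$. Since that set is closed, it contains $P_1\times\dots\times P_n$. □

### 4.3 The case of two variables

For two variables, the subject's commitments are those shared by the two directions of irrelevance. The decomposition in the proof is the one used for classical two-party processes in [14].

**Proposition 6.** *For $n=2$,*

$$\underline W(X)=\min\{\underline P_1(\underline P_2(X)),\ \underline P_2(\underline P_1(X))\}.$$

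*Proof.* Both iterated values are attained by sequential selections, which gives one inequality.

For the other, let $w$ be ignorable. Apply Eq. (3) to arrays that have one entry $1$ and one entry $-1$ in the same row, and vanish elsewhere. The mixed differences of $w(\theta|\cdot)$ vanish, so

$$w(\theta|\omega)=a(\theta,\omega_1)+b(\theta,\omega_2).$$

By moving a constant from one term to the other, for each $\theta$, we can make both non-negative.

Now keep $h_1$ of this form, and let all rows of $h_2$ equal the same point mass. Eq. (3) shows that $\alpha(\theta_1)=\sum_{\theta_2}a(\theta,\omega_1)$ does not depend on $\omega_1$. Similarly, $\beta(\theta_2)=\sum_{\theta_1}b(\theta,\omega_2)$ does not depend on $\omega_2$. A constant table gives $\sum\alpha+\sum\beta=1$. For admissible menus we obtain

$$\mu(X)\geq\Big(\sum\alpha\Big)\underline P_1(\underline P_2(X))+\Big(\sum\beta\Big)\underline P_2(\underline P_1(X)).\qquad\square$$

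## 5 Application to random sets

Let $\underline P_i$ now be defined on an initial space $\Lambda_i$. Let $\Gamma_i$ be a multi-valued mapping from $\Lambda_i$ to $\Omega_i$, with non-empty values. We write $X_\circ(\lambda)$ for the minimum of $X$ over $\Gamma_1(\lambda_1)\times\dots\times\Gamma_n(\lambda_n)$. When the initial models are linear, the *random set product* is $(P_1\times\dots\times P_n)(X_\circ)$.

The joint model of [13] for the initial and the final value is the lower prevision

$$\underline Q_i(f)=\underline P_i\Big(\min_{\omega\in\Gamma_i(\cdot)}f(\cdot,\omega)\Big)$$

on the graph of $\Gamma_i$. It refines both $\underline P_i$ and $\Gamma_i\underline P_i$, through the two projections.

**Theorem 7.** *(i) For every product $\Pi$ and every gamble $X$,*

$$\Pi(\Gamma_1\underline P_1,\dots,\Gamma_n\underline P_n)(X)\geq\Pi(\underline P_1,\dots,\underline P_n)(X_\circ).$$

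*In particular, for linear initial models, the random set product is a lower bound for every product.*

*(ii) For linear initial models, the random set product is $\underline E_Q$, where the $\underline Q_i$ are the above refinements of the $\Gamma_iP_i$.*

*(iii) For every $n\geq2$ and $m\geq2$, there are $n$ random sets and an event whose upper probability is $1$ under the random set product, and at most $1/m$ under every product. Hence no product commutes with all multi-valued mappings, and none extends random set independence.*

*Proof.* On the product of the graphs we have $X(\omega)\geq X_\circ(\lambda)$. Apply $\Pi(\underline Q_1,\dots,\underline Q_n)$, and use P1 on both sides. This proves (i).

If $P_i$ is linear, a gamble is precise for $\underline Q_i$ exactly when it is constant on $\{\lambda\}\times\Gamma_i(\lambda)$ for each $\lambda$ of positive mass. So $\mu$ factorises precise gambles exactly when its marginal on the initial spaces is $P_1\times\dots\times P_n$. Eq. (5) now gives (ii).

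For (iii), it suffices to take $n=2$, as further variables can be given one-point spaces. Let both initial probabilities be uniform on $\mathbb Z_m$, let $\Gamma_i(a)=\{a\}\times\mathbb Z_m$, and consider

$$A=\{((a,x),(b,y))\colon x=b,\ y=a\}.$$

Every set $\Gamma_1(a)\times\Gamma_2(b)$ meets $A$, so the random set product gives $A$ upper probability 1. Every section of $A$, in either direction, is a single point with upper probability $1/m$. Proposition 6 gives $\overline W(A)=1/m$, and Theorem 5 completes the proof. □

Random set independence thus expresses the judgement of Section 4.1 for one particular description of the variables. Making that judgement for all descriptions leads to $\underline W$.

## 6 What remains of the central limit theorem?

From now on, $\underline P$ is a coherent lower prevision on a finite space and $X$ is a gamble on that space. We write $\underline W_n$ for the most conservative product of $n$ copies of $\underline P$, and $S_n=\sum_iX(\omega_i)$. The letter $E$ denotes ordinary expectation.

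### 6.1 The limit

Assume that

$$\underline P(X)=\overline P(X)=0,\qquad 0<\sigma_1^2=\underline P(X^2)\leq\overline P(X^2)=\sigma_2^2. \tag{6}$$

Write $\sigma=(\sigma_1,\sigma_2)$ and $\Sigma_t=\operatorname{diag}(t,1-t)$. For $t\in[0,1]$ and $v\in\mathbb R^2$, put

$$L_z(t,v)=\exp\big(z\cdot v-\tfrac12z\cdot\Sigma_tz\big).$$

The dot product is extended bilinearly when $z\in\mathbb C^2$.

**Definition 3.** A *Wald pair* is a random element $(T,V)$ of $[0,1]\times\mathbb R^2$ such that $EL_z(T,V)=1$ for all $z\in\mathbb R^2$.

This is a two-parameter form of Wald's identity ([18]). One may think of $T$ as the fraction of the variables that have the smaller variance, and of $V$ as the two standardised partial sums. The definition involves no filtration or stopping time.

**Theorem 8.** *Under the assumptions (6), for every bounded continuous function $\varphi$ on $\mathbb R$,*

$$\lim_{n\to\infty}\underline W_n\big(\varphi(S_n/\sqrt n)\big)=\min\{E\varphi(\sigma\cdot V)\colon(T,V)\text{ is a Wald pair}\}.$$

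By Theorem 5, this is the best asymptotic lower bound that is valid for all products. We prove the two inequalities in Sections 6.2 and 6.3.

*Important Remark 1.* Let $N$ be standard normal and independent of a Wald pair $(T,V)$. Taking $z$ proportional to $\sigma$ in Definition 3 shows that

$$\sigma\cdot V+\sqrt{(\sigma_2^2-\sigma_1^2)T}\,N$$

is normal with mean zero and variance $\sigma_2^2$. So every limit law gives $[x,\infty)$ at most twice its probability under that normal law. If $\sigma_1=\sigma_2$, the classical central limit theorem holds for every product. ♦

### 6.2 Every limit comes from a Wald pair

Let $\mu_n$ be any sequence of ignorable joints with admissible menus. Write the variance of $X$ under the selected entry $\theta_i$ as

$$v_i=\beta_i\sigma_1^2+(1-\beta_i)\sigma_2^2,$$

where $\beta_i\in[0,1]$ is a function of $\theta_i$. Add fair signs $e_i$, independent of each other and of everything else, and put

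$$Y_i=\frac{X(\omega_i)}{v_i}\big(\sigma_1\beta_i,\ \sigma_2(1-\beta_i)\big)+e_i\sqrt{\frac{\beta_i(1-\beta_i)}{v_i}}\,(\sigma_2,-\sigma_1).$$

These vectors are uniformly bounded, and $\sigma\cdot Y_i=X(\omega_i)$. Under a fixed menu entry, $Y_i$ has mean zero and covariance matrix $\Sigma_{\beta_i}$. For fixed $z\in\mathbb R^2$, the expectation of $\exp(z\cdot Y_i/\sqrt n)$ under that entry is therefore

$$m_i(\theta_i)=\exp\Big(\frac{z\cdot\Sigma_{\beta_i}z}{2n}+O(n^{-3/2})\Big),$$

uniformly over the entries.

The average over $e_i$ of $\exp(z\cdot Y_i/\sqrt n)/m_i(\theta_i)$ is balanced with value 1. With $T_n=n^{-1}\sum_i\beta_i$ and $V_n=n^{-1/2}\sum_iY_i$, Eq. (2) gives

$$EL_z(T_n,V_n)=1+O(n^{-1/2}).$$

Every exponential moment of $V_n$ is thus bounded in $n$. Consequently the pairs $(T_n,V_n)$ are tight, and the variables $L_z(T_n,V_n)$ are uniformly integrable. Every subsequential limit is a Wald pair.

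Since $\sigma\cdot V_n=S_n/\sqrt n$, we conclude that $\liminf_n\underline W_n(\varphi(S_n/\sqrt n))$ is at least the infimum of $E\varphi(\sigma\cdot V)$ over Wald pairs. The same moment argument shows that the laws of Wald pairs form a weakly compact set. The infimum is therefore attained.

### 6.3 Every Wald pair can be approached

The converse requires selections that satisfy Eq. (1) exactly, for all tables. Give every variable the same admissible menu $p(\cdot|1),p(\cdot|2)$, under which $X$ has variances $\sigma_1^2$ and $\sigma_2^2$.

A *configuration* is a list of pairs $(\theta_i,\omega_i)$. Its *group* $j$ consists of the indices $i$ with $\theta_i=j$, and $k$ denotes the size of group 1. A superscript $(i)$ indicates that the $i$-th pair has been deleted. We write $\operatorname{av}_j$ for the average over $i$ in group $j$, with empty averages equal to zero. Finally, $E_k$ is expectation when $\theta$ is fixed, group 1 has size $k$, and the outcomes are independent.

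**Lemma 9.** *Let $G$ be a symmetric function of configurations of length $n-1$. On configurations of length $n$, put*

$$D=\operatorname{av}_1G^{(i)}-\operatorname{av}_2G^{(i)}.$$

*Let $\pi$ be a probability on $\{0,\dots,n\}$ such that $\pi(k)+D\geq0$ everywhere. Then $w=[\pi(k)+D]/\binom nk$ is an ignorable selection. For symmetric gambles $Y$, its joint satisfies*

$$\mu(Y)=\sum_{k=0}^nE_k\big[(\pi(k)+D)Y\big].$$

*Proof.* Fix a table. The terms $\pi(k)/\binom nk$ contribute 1 to the sum in Eq. (1).

Now fix $i$ and all the coordinates of $\theta$ other than the $i$-th, and suppose that $l$ of them equal 1. The value of $G^{(i)}$ does not depend on $\theta_i$. Its coefficients for $\theta_i=1$ and $\theta_i=2$ are

$$\frac1{(l+1)\binom n{l+1}}\qquad\text{and}\qquad-\frac1{(n-l)\binom nl},$$

which cancel. This proves Eq. (1). The formula for $\mu(Y)$ follows by symmetry. □

We shall use the following statistics, with the same $n$ in the normalisation for configurations of length $n$ and $n-1$. Let $y_i=X(\omega_i)/\sigma_{\theta_i}$, and put

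$$a_j=\operatorname{av}_jy_i,\qquad b_j=\operatorname{av}_jy_i^2,\qquad s_j^2=b_j-a_j^2,$$

$$t=k/n,\qquad u=\sqrt n\,(a_1,a_2),\qquad m=(a_1,b_1,a_2,b_2).$$

Write $t_1=t$, $t_2=1-t$ and $m_0=(0,1,0,1)$. Observe that $S_n/\sqrt n=\sigma\cdot\Sigma_tu$.

Deleting an index in group 1 lowers $t$ by $1/n$, and deleting one in group 2 leaves $t$ unchanged. A deletion does not affect the averages of the other group. For $i$ in group $j$, we have $a_j^{(i)}-a_j=(a_j-y_i)/(nt_j-1)$, and similarly for $b_j$. Hence, uniformly over configurations with $t$ in a compact subset of $(0,1)$,

$$\begin{gathered}
m^{(i)}-m=O(n^{-1}),\qquad u^{(i)}-u=O(n^{-1/2}),\\
\operatorname{av}_j(m^{(i)}-m)=0,\qquad\operatorname{av}_j(u^{(i)}-u)=0,\\
\operatorname{av}_j(u_j^{(i)}-u_j)^2=\frac{s_j^2}{nt_j^2}+O(n^{-2}).
\end{gathered} \tag{7}$$

For smooth $G$, the expression $nD$ thus approximates a differential operator applied to $G$. The next lemma shows that Wald's identity allows us to invert this operator with bounded derivatives. We write $g_t$ for the density of the normal law with mean zero and covariance matrix $\Sigma_t^{-1}$.

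**Lemma 10.** *Every Wald pair is a limit in distribution of pairs $(T',V')$ with the following properties, for some $\eta\in(0,1/3)$ depending on the pair.*

*(i) $(T',\Sigma_{T'}^{-1}V')$ has a density $d(t,u)g_t(u)$.*

*(ii) There is a smooth function $q$ on $(0,1)\times\mathbb R^2$, bounded together with each of its derivatives, equal to $1$ for $t\leq\eta$ and to $0$ for $t\geq1-\eta$, such that*

$$d=-\partial_tq+\frac{\partial_{u_1}^2q}{2t^2}-\frac{\partial_{u_2}^2q}{2(1-t)^2}. \tag{8}$$

*Proof.* Let $(T,V)$ be a Wald pair, $0<\eta<1/3$ and $c=1-3\eta$. Let $R$ have a smooth density $\kappa$ supported in $(\eta,2\eta)$, and let $N_1,N_2$ be standard normal. Take these three variables independent of each other and of $(T,V)$. Define

$$T'=cT+R,\qquad V'=\sqrt c\,V+\big(\sqrt R\,N_1,\ \sqrt{3\eta-R}\,N_2\big).$$

As $\eta\to0$, this pair converges to $(T,V)$. We have $\eta<T'<1-\eta$ and

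$$\Sigma_{T'}=c\Sigma_T+\operatorname{diag}(R,3\eta-R).$$

The pair has a density $\rho(t,v)$, which is continuous in $v$. For $z\in\mathbb C^2$, put

$$F(t,z)=\int\rho(t,v)L_z(t,v)\,dv=E\big[L_{\sqrt cz}(T,V)\,\kappa(t-cT)\big].$$

All exponential moments of $V$ are finite. So $F$ is entire in $z$, and Wald's identity extends to complex $z$. Thus $\int_0^1F(t,z)\,dt=1$, and we can define

$$H(t,z)=\int_t^1F(r,z)\,dr=1-\int_0^tF(r,z)\,dr. \tag{9}$$

We next bound $H$. For real $u$ and $\xi$,

$$|L_{\sqrt c(u+\mathrm i\xi)}(T,V)|=L_{\sqrt cu}(T,V)\exp(\tfrac c2\,\xi\cdot\Sigma_T\xi).$$

The first factor has expectation 1. Also, $\Sigma_t-c\Sigma_T\geq\eta I$ whenever $t-cT$ lies in the support of $\kappa$. Hence, for every $l\geq0$,

$$|\partial_t^lF(t,u+\mathrm i\xi)|\leq C_l\exp\big(\tfrac12\xi\cdot\Sigma_t\xi-\tfrac\eta2|\xi|^2\big),$$

with $C_l$ independent of $t$, $u$ and $\xi$.

If $\xi_1^2\leq\xi_2^2$, then $\xi\cdot\Sigma_r\xi$ is non-increasing in $r$, and we use the first expression in Eq. (9). Otherwise it is increasing, and we use the second. For $\eta/2\leq t\leq1-\eta/2$ we have $\Sigma_t\geq(\eta/2)I$, which takes care of the constant 1. In both cases, for these $t$ and every $l\geq0$,

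$$|\partial_t^lH(t,u+\mathrm i\xi)|\leq C_l'\exp\big(\tfrac12\xi\cdot\Sigma_t\xi-\tfrac\eta4|\xi|^2\big). \tag{10}$$

By Cauchy's estimates on polydiscs of radius one, all derivatives in $z$ satisfy the same bound, up to a constant and a factor $e^{C|\xi|}$.

Now put

$$q(t,u)=\int H(t,u+\mathrm i\xi)g_t(\xi)\,d\xi,\qquad d(t,u)=\int F(t,u+\mathrm i\xi)g_t(\xi)\,d\xi.$$

Both are real, by the symmetry $\xi\mapsto-\xi$. Like $H$, the function $q$ equals 1 for $t\leq\eta$ and 0 for $t\geq1-\eta$. Since $g_t(\xi)$ is proportional to $\exp(-\xi\cdot\Sigma_t\xi/2)$, Eq. (10) justifies differentiation under the integral sign. It also bounds $q$ and each of its derivatives, uniformly in $u$.

The normal density satisfies

$$\partial_tg_t=-\frac{\partial_{\xi_1}^2g_t}{2t^2}+\frac{\partial_{\xi_2}^2g_t}{2(1-t)^2}.$$

Moreover, $\partial_tH=-F$ and $\partial_{\xi_j}^2H(t,u+\mathrm i\xi)=-\partial_{u_j}^2H(t,u+\mathrm i\xi)$. Two integrations by parts give Eq. (8).

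Finally,

$$F(t,u+\mathrm i\xi)g_t(\xi)=\frac{\sqrt{\det\Sigma_t}}{2\pi}\int\rho(t,v)L_u(t,v)e^{\mathrm i\xi\cdot(v-\Sigma_tu)}\,dv.$$

Fourier inversion gives $d(t,u)=2\pi\sqrt{\det\Sigma_t}\,\rho(t,\Sigma_tu)\exp(u\cdot\Sigma_tu/2)$. That is,

$$d(t,u)g_t(u)=\det\Sigma_t\,\rho(t,\Sigma_tu),$$

which proves (i). In particular, $d\geq0$. □

*Completion of the proof of Theorem 8.* Take $(T',V')$, $\eta$, $d$ and $q$ from Lemma 10, and fix $\varepsilon\in(0,1)$ and $\delta>0$.

Let $q_0(t)$ be smooth and non-increasing, equal to 1 for $t\leq\eta$ and to 0 for $t\geq1-\eta$. Let $\chi(m)$ be smooth and compactly supported, with values in $[0,1]$. Choose it equal to 1 near $m_0$, and zero unless $|s_1^2-1|\leq\delta$ and $|s_2^2-1|\leq\delta$. Define

$$G=\chi(m)q(t,u)+(1-\chi(m))q_0(t).$$

This equals 1 for $t\leq\eta$ and 0 for $t\geq1-\eta$. For large $n$, these values also define $G$ when a group is empty.

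Let $D$ be as in Lemma 9, and put $D'=D+I_{\{k=0\}}$. For large $n$, $D'$ vanishes unless $\eta/2\leq t\leq1-\eta/2$.

In that range, expand $G^{(i)}$ around $(t,u,m)$ and use Eq. (7). The first-order terms in $u$ and $m$ average to zero. The second-order terms involving $t$ or $m$, and the third-order remainder, are $O(n^{-3/2})$. Together with Eq. (8), this gives

$$\begin{aligned}
nD'={}&\chi(m)\Big[d(t,u)+\frac{s_1^2-1}{2t^2}\,\partial_{u_1}^2q-\frac{s_2^2-1}{2(1-t)^2}\,\partial_{u_2}^2q\Big]\\
&-(1-\chi(m))q_0'(t)+O(n^{-1/2}),
\end{aligned} \tag{11}$$

uniformly over all configurations.

Hence $nD'\geq-C\delta-O(n^{-1/2})$, where $C$ does not depend on $\delta$. Choose $\delta$ with $C\delta<\varepsilon/2$. For large $n$ we then have

$$(1-\varepsilon)D'+\frac\varepsilon{n+1}\geq0.$$

Apply Lemma 9 to $(1-\varepsilon)G$, with $\pi(k)=(1-\varepsilon)I_{\{k=0\}}+\varepsilon/(n+1)$. It yields an ignorable joint $\mu_n$ such that

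$$\mu_n\big(\varphi(S_n/\sqrt n)\big)\leq\frac{1-\varepsilon}n\sum_kE_k\big[nD'\,\varphi(\sigma\cdot\Sigma_tu)\big]+\varepsilon\sup|\varphi|.$$

Under $E_k$, when $k/n\to t\in(0,1)$, the classical limit theorems show that $m\to m_0$ in probability and that $u$ converges to the law with density $g_t$. By Eq. (11), $nD'$ is uniformly bounded and $nD'-d(k/n,u)\to0$ in probability. Dominated convergence gives

$$\frac1n\sum_kE_k\big[nD'\,\varphi(\sigma\cdot\Sigma_tu)\big]\longrightarrow\iint d(t,u)g_t(u)\varphi(\sigma\cdot\Sigma_tu)\,du\,dt=E\varphi(\sigma\cdot V').$$

Let $\varepsilon\to0$ and then $\eta\to0$. We obtain

$$\limsup_n\underline W_n\big(\varphi(S_n/\sqrt n)\big)\leq E\varphi(\sigma\cdot V)$$

for every Wald pair. Section 6.2 gives the reverse inequality. □

### 6.4 Can the limit be explained by a causal order?

Example 1 leaves open whether non-sequential selections have any effect on large sums. The next theorem shows that they do whenever the variance is imprecise.

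**Theorem 11.** *Assume (6), with $\sigma_1<\sigma_2$. There is a constant $K$ such that*

$$\liminf_{n\to\infty}\overline W_n(|S_n|\leq K)>0.$$

*Under sequential selections from admissible menus, the probability of the same event tends uniformly to zero. The limit in Theorem 8 includes a law with an atom at zero, and differs from the $G$-normal limit of the forward irrelevant product.*

*Proof.* Let $\Delta=\sigma_2^2-\sigma_1^2$. Choose a smooth function $\psi(t,u,m)$, with values in $[0,1]$ and compact support in

$$\{0<t<1,\ \sigma_2^2b_2-\sigma_1^2b_1>\Delta/2\}.$$

Let it equal 1 when $1/3\leq t\leq2/3$, $|u_1|,|u_2|\leq6/\sigma_1$, and $m$ is in a small neighbourhood of $m_0$.

For $K\geq1$, let $h(s)=K\log\cosh(s/K)$. Then $|h(s)|\leq|s|$, $|h'|\leq1$, $h''>0$ and $|h'''|\leq2h''/K$. In Lemma 9, take

$$G=-\varepsilon n^{-1/2}h(S)\psi(t,u,m),$$

where $S$ is the sum of the values $x_i=X(\omega_i)$ in the configuration, and $\varepsilon>0$ is chosen below.

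For large $n$, wherever $\psi$ or some $\psi^{(i)}$ is non-zero, $t$ is bounded away from 0 and 1, $u$ is bounded, and $S_n=O(\sqrt n)$. Everywhere else, $D=0$. Eq. (7) gives $\psi^{(i)}-\psi=O(n^{-1/2})$ and $\operatorname{av}_j(\psi^{(i)}-\psi)=O(n^{-1})$. Consequently,

$$\operatorname{av}_j\big[h(S_n-x_i)\psi^{(i)}\big]=\psi\operatorname{av}_jh(S_n-x_i)+O(n^{-1/2}).$$

In the same region $\operatorname{av}_jx_i=O(n^{-1/2})$. Taylor's formula and the bound on $h'''$ give

$$\operatorname{av}_jh(S_n-x_i)=h(S_n)+\tfrac12h''(S_n)\big[\sigma_j^2b_j+O(1/K)\big]+O(n^{-1/2}).$$

For sufficiently large $K$ and $n$ we therefore have, on all configurations,

$$nD\geq\varepsilon\Big[\frac\Delta8\sqrt n\,\psi\,h''(S_n)-C\Big],$$

with $C$ independent of $n$ and $\varepsilon$. Take $\varepsilon C\leq1/2$ and let $\pi$ be uniform. Then

$$\pi(k)+D\geq\frac{\varepsilon\Delta}{8\sqrt n}\,\psi\,h''(S_n)\geq0.$$

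Lemma 9 yields ignorable joints $\mu_n$ and a constant $c_K>0$ with

$$\mu_n(|S_n|\leq K)\geq\frac{c_K}{\sqrt n}\sum_{n/3\leq k\leq2n/3}E_k\big[I_{\{|S_n|\leq K,\ \psi=1\}}\big]. \tag{12}$$

Fix such a $k$. By the classical central limit theorem, the sum over group 1 lies in $[-\sqrt n,\sqrt n]$ with probability bounded away from zero. Condition on any such value.

By the Berry–Esseen theorem ([9]), the distribution function of the sum over group 2 is uniformly within $C_1/\sqrt n$ of the corresponding normal one. So, for $n\geq K^2$, the conditional probability of $|S_n|\leq K$ is at least $(c_1K-2C_1)/\sqrt n$. Here $c_1>0$ and $C_1$ do not depend on $K$. We choose $K$ large enough to make the numerator positive.

On these events, $|u_1|,|u_2|\leq6/\sigma_1$. The probability that $m$ falls outside the chosen neighbourhood of $m_0$ is exponentially small. Each term of the sum in Eq. (12) is thus at least a positive constant times $n^{-1/2}$. This proves the first statement. By Section 6.2, a subsequential limit of the laws of $S_n/\sqrt n$ under $\mu_n$ comes from a Wald pair, and it has an atom at zero.

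The sequential statement is a known type of martingale estimate ([10]). We include a short proof, with a comparison function of the kind used in [11]. In the order of visiting, the summands are bounded martingale differences with conditional variances in $[\sigma_1^2,\sigma_2^2]$. Put

$$\alpha=\frac{\sigma_1^2}{2\sigma_2^2},\qquad f(r,x)=r^{-\alpha}\exp\Big(-\frac{x^2}{2\sigma_2^2r}\Big).$$

Differentiation shows that $\frac v2\partial_x^2f\leq\partial_rf$ for all $v\in[\sigma_1^2,\sigma_2^2]$. Fix $\delta>0$, and let $r$ decrease from $1+\delta$ to $\delta$ in steps of $1/n$. Applying Taylor's formula at each step gives

$$Ef(\delta,S_n/\sqrt n)\leq f(1+\delta,0)+O(n^{-1/2})\leq1+O(n^{-1/2}).$$

So $\varphi_\delta(x)=\exp(-x^2/(2\sigma_2^2\delta))$ satisfies $E\varphi_\delta(S_n/\sqrt n)\leq\delta^\alpha+o(1)$, uniformly over sequential selections. Letting $\delta\to0$ proves the second statement.

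The upper limit of $\varphi_\delta(S_n/\sqrt n)$ under $\overline W_n$ is at least the mass of the atom found above, for every $\delta$. For small $\delta$, the function $-\varphi_\delta$ therefore separates the two limits. □

## 7 Conclusions

On finite spaces, compatibility with single-valued mappings and with stochastic independence determines a most conservative notion of independence. It has a behavioural description, through fair gambles and natural extension, and a statistical one, through ignorable selections. Random set independence makes the same behavioural judgement for a single refinement. Its bounds are always valid, but they can be far from those of every product.

For two variables, these minimal commitments amount to an unknown order between the experiments. For more variables they do not, and the difference persists in the central limit, where Wald's identity is the only constraint that remains.

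Our limit theorem covers identical marginals and one real-valued fair gamble with positive lower variance. Vector-valued gambles would require a version of Lemma 10 with more than two groups, which we have not proved. We have also not treated infinite possibility spaces.
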